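# A Short Proof of the Logarithmic Approximation for Class Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cannon and Cowen showed that the class cover problem can be approximated within a factor of $\ln n+1$ in cubic time. We give a shorter, self-contained proof. Every blue point builds a cover greedily, the points take turns, and the first to finish wins. One bound on the number of rounds controls both the size of the answer and the running time. Separately, we show that the approximation scheme Cannon and Cowen state for fixed Euclidean dimension $d$ cannot exist for $d\ge4$ unless P = NP.

## 1 Introduction

One way to describe a class of labeled examples is to name a few representatives and a radius, so that the resulting balls contain that class and nothing else. Cannon and Cowen [1] introduced the problem of doing this with as few representatives as possible. Versions with other shapes, and with points arriving online, have been studied since (see [2, 6] and the references there).

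Let $B$ and $R$ be nonempty sets of *blue* and *red* points, with $n_b=|B|$ and $n=|B|+|R|$. Write $c(v,s)$ for the cost, or distance, from $v$ to $s$, and put $c(v,S)=\min_{s\in S}c(v,s)$. The *class cover* problem is

$$\text{Minimize } |S| \quad\text{subject to}\quad \max_{v\in B}c(v,S)<\min_{x\in R}c(x,S),\qquad \emptyset\ne S\subseteq B.$$

We assume only that a feasible set exists. In a metric or semi-metric space with $B\cap R=\emptyset$, the set $B$ itself is one.

The main theorem of [1] (Theorem 3.5) gives a $(\ln n+1)$-approximation in $O(n^3+n^2d)$ time, where the second term pays for computing distances in $\mathbb R^d$. We know of no later simplification of its proof. That proof first reduces the problem at a fixed radius to set cover, tests the radius for feasibility, and shows that the two optima agree at the right radius. It then sweeps through the candidate radii, maintaining the balls with sorted lists and pointers under an amortized analysis, and compares the covers found. The approximation ratio and the running time of greedy set cover are quoted without proof.

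**Our results.** We prove the theorem with one algorithm and no quoted results. The feasibility test, the equality of optima, the sorting, the sweep and the final comparison all disappear. The bounds also improve slightly. If the optimum is $k$, we use at most $k\ln n_b+1$ centers in $O(n_b^3+n_bn)$ time, against $k(\ln n+1)$ centers and $O(n_b^3+n_bn\log n)$ time in [1].

The ingredients are not new. Using nearest-red distances as radii and covering greedily are both ideas of [1]. The greedy bound goes back to Johnson [9], Lovász [10] and Stein [12], and we use its textbook averaging proof and the usual counters (see [5, 13]). Running several searches in turn is the familiar device of dovetailing. Our contribution is to arrange these so that nothing else is needed.

The entire proof is in Section 2.1. In Section 2.2, on which that proof does not depend, we turn to the approximation scheme for fixed dimension stated in [1] and repeated in [2, 6]. We show that it holds in the plane, but fails from dimension four onward unless P = NP.

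## 2 An $\ln n+1$-approximation algorithm

### 2.1 The main algorithm

For a blue point $s$, let $r(s)=\min_{x\in R}c(x,s)$. Exchanging two minima shows that $S$ is feasible exactly when

$$c(v,S)<\min_{s\in S}r(s)\qquad\text{for every } v\in B. \tag{1}$$

So the center closest to the red points dictates the radius. In our algorithm, each blue point $p$ acts as though it were that center. It keeps its own set $S_p$ of centers and its own set $U_p$ of uncovered points.

**Algorithm Race**

**Input:** The sets $B$ and $R$ and the costs $c$.

**Output:** A set of blue centers.

1. For each $p\in B$, compute $r(p)$ and set $S_p\leftarrow\emptyset$, $U_p\leftarrow B$.
2. Repeat in rounds. In a round, each $p\in B$ takes the following turn.
   - Among the blue points $s$ with $r(s)\ge r(p)$ (these include $p$), choose one that maximizes
   $$g_p(s)=\bigl|\{v\in U_p: c(v,s)<r(p)\}\bigr|.$$
   - Add $s$ to $S_p$, and delete from $U_p$ the points counted by $g_p(s)$.
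   - If $U_p=\emptyset$, output $S_p$ and STOP.

A point $p$ with an unusable radius never finishes, so it needs no special treatment.

**Proposition 2.1** *Any set output by* `Race` *is feasible.*

**Proof:** If $S_p$ is output, then every $v\in B$ has been deleted from $U_p$. Hence $c(v,S_p)<r(p)\le\min_{s\in S_p}r(s)$, which is (1). □

**Proposition 2.2** *If the optimum is $k$, then* `Race` *stops within $\min(n_b,\ k\ln n_b+1)$ rounds. Its output has at most that many points.*

**Proof:** Let $S^*$ be optimal, and let $p$ minimize $r$ over $S^*$. At each turn of $p$, all $k$ members of $S^*$ are eligible, and (1) gives $\sum_{s\in S^*}g_p(s)\ge|U_p|$. The turn therefore deletes at least $|U_p|/k>0$ points, and multiplies $|U_p|$ by at most $1-1/k\le e^{-1/k}$. If round $t$ begins, then $U_p$ is still nonempty after $t-1$ such turns. Hence $t\le n_b$ and

$$1\le n_b\,e^{-(t-1)/k},\qquad\text{that is,}\qquad t\le k\ln n_b+1.$$

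Whichever point wins has chosen at most one center per round. □

**Proposition 2.3** `Race` *can be carried out in $O(n_b^3+n_bn)$ time.*

**Proof:** Step 1 takes $O(n_bn)$ time. Keep the numbers $g_p(s)$ in a table, filled initially in $O(n_b^3)$ time. When $v$ is deleted from $U_p$, decrease $g_p(s)$ by one for each $s$ with $c(v,s)<r(p)$. There are at most $n_b^2$ turns and at most $n_b^2$ deletions, and each costs $O(n_b)$. □

If the input consists of points of $\mathbb R^d$, we first compute all squared distances in $O(n^2d)$ time. These suffice, because `Race` only compares costs. Since $k\ln n_b+1\le k(\ln n+1)$, the three propositions give the theorem of Cannon and Cowen.

**Theorem 2.4** *Class cover has a deterministic $(\ln n+1)$-approximation algorithm. It takes $O(n^3)$ time when the costs are given, and $O(n^3+n^2d)$ time for points in Euclidean $\mathbb R^d$.* □

### 2.2 Special Case of Fixed Dimension

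The approximation scheme of [1] replaces the greedy step by the covering scheme of Hochbaum and Maass [8]. That scheme may place its balls anywhere, whereas class cover must choose them from a prescribed list.

In the plane this can be repaired. Mustafa and Ray [11] give a polynomial-time approximation scheme for finding a smallest subset of given points that meets each of a given set of disks. For each $p\in B$, take the points $\{s\in B:r(s)\ge r(p)\}$. Around each blue point take a closed disk of positive radius less than $r(p)$, but no less than any blue-to-blue distance below $r(p)$. By (1), every hitting set is a feasible class cover, and $S^*$ is a hitting set for the $p$ of Proposition 2.2. So the best answer, over all $p$ that admit a hitting set, is a $(1+\epsilon)$-approximation.

In higher dimensions, Chan and Grant [3] showed that covering by prescribed unit balls is APX-hard already in $\mathbb R^3$. We give a direct reduction to class cover in $\mathbb R^4$. It adapts the moment-curve encoding of a graph that Cohen-Addad, de Mesmay, Rotenberg and Roytman [4] used for clustering.

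**Proposition 2.5** *A polynomial-time $\rho$-approximation for class cover in Euclidean $\mathbb R^4$ yields a polynomial-time $\rho$-approximation for vertex cover.*

**Proof:** Let $G$ be a simple graph on $\{1,\dots,N\}$ with at least one edge. Put $\delta=1/(2N^3)$, $\alpha=6N^4$ and $u=(0,0,0,1)$. For each vertex $t$, and each edge $e=\{i,j\}$ with $a=i+j$ and $b=ij$, create the blue points

$$x_t=(t,\ t^2,\ \delta t^3,\ 0),\qquad y_e=\Bigl(ab,\ \frac{1-a^2-2b}{2},\ \frac a\delta,\ h_e\Bigr).$$

Here $h_e>0$ is chosen so that $q_e=\|y_e\|^2-b^2$ lies in $[\alpha^2-1,\ \alpha^2-\frac12]$. To find it, note that the first three coordinates of $y_e$ are at most $2N^3$, $3N^2$ and $4N^4$ in absolute value. So $h_e=0$ would give $0\le q_e\le 29N^8<\alpha^2-1$. As $h_e$ runs from $0$ to $\alpha$ in steps of $1/(5\alpha)$, the value $q_e$ passes $\alpha^2-1$ and rises by at most $2/5$ per step. Thus a suitable rational $h_e$ is found in polynomial time.

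Expanding the square gives

$$\|x_t-y_e\|^2=(t-i)^2(t-j)^2+\delta^2t^6+q_e .$$

The first term is $0$ if $t\in e$ and at least $1$ otherwise, and the second lies in $[0,\frac14]$. Hence $\|x_t-y_e\|^2\ge\alpha^2-1$ always, and

$$\|x_t-y_e\|<\alpha\iff t\in e. \tag{2}$$

Distinct blue points are at distance at least $1$. We have just seen this for a pair $x_t,y_e$. Two vertex points differ by at least $1$ in the first coordinate. For edge points, the first and third coordinates are integers that determine the edge.

Let the red points be all the $x_t-\alpha u$ and all the $y_e+u$. None of these is blue. We have $r(y_e)\le1$. Also $r(x_t)=\alpha$, because

$$\|x_t-(x_{t'}-\alpha u)\|^2=\|x_t-x_{t'}\|^2+\alpha^2$$

and

$$\|x_t-(y_e+u)\|^2=\|x_t-y_e\|^2+2h_e+1>\alpha^2 .$$

Now apply (1). If a feasible set contains some $y_e$, then every blue point is at distance less than $1$ from the set, so the set is all of $B$. Any two vertex points have squared distance at most $N^2+N^4+\frac14<\alpha^2$. So by (2), a set $\{x_t:t\in C\}$ is feasible exactly when $C$ is a vertex cover. The two optima are therefore equal, and every feasible $S$ gives a vertex cover $\{t:x_t\in S\}$ of size at most $|S|$. □

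Dinur and Safra [7] proved that approximating vertex cover within a factor of $1.36$ is NP-hard. Padding the points with zero coordinates gives the following.

**Corollary 2.6** *Unless* P = NP, *class cover in Euclidean $\mathbb R^d$ has no polynomial-time $1.36$-approximation, and hence no polynomial-time approximation scheme, for any fixed $d\ge4$.* □

## 3 Conclusions and Open Problems

Dominating set is a special case of class cover [1], so any proof of Theorem 2.4 must include a logarithmic approximation for dominating set. Our analysis of the ratio adds to the textbook one only condition (1) and the choice of $p$.

Our methods leave two questions unanswered. The first, raised in [1], is whether quadratic time suffices for the general problem. The second is whether class cover has an approximation scheme in $\mathbb R^3$.

## References

[1] A. Cannon and L. Cowen. Approximation algorithms for the class cover problem. *Annals of Mathematics and Artificial Intelligence*, 40(3–4), 2004. Our numbering and comparisons refer to the preliminary version (Johns Hopkins University).

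[2] J. Cardinal, J. Dallant, and J. Iacono. Approximability of (simultaneous) class cover for boxes. arXiv:2106.12969, 2021.

[3] T.M. Chan and E. Grant. Exact algorithms and APX-hardness results for geometric packing and covering problems. *Computational Geometry*, 47:112–124, 2014.

[4] V. Cohen-Addad, A. de Mesmay, E. Rotenberg, and A. Roytman. The bane of low-dimensionality clustering. In *Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms*, 2018.

[5] T.H. Cormen, C.E. Leiserson, and R.L. Rivest. *Introduction to Algorithms*. McGraw-Hill, 1990.

[6] M. De, A. Maheshwari, and R. Mandal. Online class cover problem. arXiv:2308.07020, 2023.

[7] I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Annals of Mathematics*, 162:439–485, 2005.

[8] D.S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32:130–136, 1985.

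[9] D.S. Johnson. Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences*, 9:256–278, 1974.

[10] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13:383–390, 1975.

[11] N.H. Mustafa and S. Ray. Improved results on geometric hitting set problems. *Discrete and Computational Geometry*, 44:883–895, 2010.

[12] S.K. Stein. Two combinatorial covering theorems. *Journal of Combinatorial Theory, Series A*, 16:391–397, 1974.

[13] N.E. Young. Greedy set-cover algorithms. In *Encyclopedia of Algorithms*. Springer, 2008.
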